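# DIRECTIONS BEFORE OBJECTIVES: HOW FAR THE GRAM-SKETCH CERTIFICATE FOR MGDA CAN BE IMPROVED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multiple gradient descent (MGDA) steps against the shortest convex combination of $M$ task gradients. When their Gram matrix is seen only through matrix-vector products, ParetoTrace brackets the MGDA objective in an interval and uses its width to bound the squared error of the direction. We ask how much a better certificate could gain, assuming exact products and allowing every positive semidefinite Gram consistent with them. The worst-case direction error turns out to be a pricing problem, and three results follow. First, there are sketches of $O(\log^2(1/\delta))$ Gram columns that fix the direction to within angle $\delta$ while the endpoints remain a constant factor apart. On a suitable random Gram, any policy that continues such a sketch needs $M$ products in total, with probability $1-\delta$, to remove more than a $\delta$ fraction of the width. Second, on every rational sketch written with $b$ bits, the width is within a factor $O(b)$ of the minimax squared direction error. Third, approximating that error within $b^{1-\gamma}$ is NP-hard for every fixed $\gamma>0$. Unless P = NP, the width therefore has nearly the best approximation factor of any polynomial-time direction certificate. For the objective, upper bounds on the unseen geometry save at most one product, while asking only for almost-sure correctness saves linearly many on constructed instances.

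## 1 INTRODUCTION

A model trained on many objectives needs one update that serves all of them. MGDA supplies it (Fliege & Svaiter, 2000; Désidéri, 2012). With task gradients $G=[g_1,\dots,g_M]$, Gram matrix $K=G^\top G$ and probability simplex $\Delta_M$, it computes

$$\lambda^\star\in\operatorname*{arg\,min}_{\lambda\in\Delta_M}\lambda^\top K\lambda \tag{1}$$

and moves along $-G\lambda^\star$.

Forming $K$ is expensive, so ParetoTrace (Anonymous, 2026) observes a few products $Kv$ instead. These confine the optimal value of (1) to an interval $[L,U]$, whose width is exactly the minimax regret in the objective. The optimizer, however, consumes the direction. For the direction that paper proves an upper bound: the squared error is at most $U-L$. Its Appendix D finds the bound conservative by a median factor of 33.

Such slack could have two causes. The measured Grams may be benign members of a family that also contains bad ones. Alternatively, the observations may already force a small error that the interval fails to show. Only in the second case can a better certificate stop sooner. Does that case occur, and can it be recognized?

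It does occur, and it can save all but a constant number of the $M$ products. It requires a wide range of scales, and recognizing it is NP-hard. Table 1 lists what each change to the stopping problem can gain.

**Contributions.**

- **An exact formula.** The compatible MGDA weightings are a buyer's responses to prices on the unobserved directions. The width is the buyer's surplus at price zero, and the unobserved part of the squared error is half the seller's revenue (Theorem 1).
- **Limits on any certificate.** The minimax squared error is at least $(\sqrt U-\sqrt L)^2$. It is also at least $(U-L)/O(b)$ on a rational sketch of $b$ bits (Theorem 2).
- **An example that nearly meets those limits.** A few columns can fix the direction on Grams where, with high probability, the interval hardly moves until the last product (Theorem 3, Corollary 1).
- **A nearly matching hardness bound.** Unless P = NP, no polynomial-time certificate achieves the factor $b^{1-\gamma}$ (Theorem 4).
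- **Two questions about the objective.** We settle what upper bounds on the residual can save, and show that the interval is not necessary for almost-surely correct algorithms (Propositions 1 and 2).

Table 1: Gains over stopping on the interval. Rows marked † concern constructed Grams.

| Change to the stopping problem | Gain | Where |
|---|---|---|
| Certify the direction: size of the bound | factor $O(b)$, attained up to logarithms | Thm. 2, Cor. 1 |
| Certify the direction to angle $\delta$: products† | $O(\log^2(1/\delta))$ in place of $M$ | Thm. 3 |
| Certify the direction in polynomial time | no $b^{1-\gamma}$ approximation unless P = NP | Thm. 4 |
| Objective, residual bounded above | at most one product | Prop. 1 |
| Objective, correct almost surely† | 3 in place of more than $(M-3)/4$ | Prop. 2 |

## 2 BACKGROUND

We use the model of Anonymous (2026). An *action* is one exact product $Kv$. A *sketch* consists of $k$ queries $\Omega$ and their responses $Y=K\Omega$. In a *column sketch* the queries are coordinate vectors. A *policy* chooses queries adaptively and may be randomized.

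Put $\mathcal S=\operatorname{range}(\Omega)$ and $K_{\rm sk}=Y(\Omega^\top Y)^\dagger Y^\top$. Write $q_H(\mu)=\mu^\top H\mu$ and $q_H^\star=\min_{\Delta_M}q_H$, and abbreviate $q_{K_{\rm sk}}$ to $q_{\rm sk}$. The endpoints and the width are

$$L=\min_{\Delta_M}q_{\rm sk},\qquad U=\min_{\Delta_M\cap\mathcal S}q_{\rm sk},\qquad \Gamma=U-L .$$

In Sections 4 and 5 we assume $\Delta_M\cap\mathcal S\ne\varnothing$, and $\lambda_{\rm sk}$ is a minimizer for $U$. Its Frank–Wolfe gap is $g_{\rm FW}=2\big(U-\min_j(K\lambda_{\rm sk})_j\big)$. Theorem 1 of that paper identifies the compatible Grams:

$$\mathcal V=\{H\succeq0:H\Omega=Y\}=\{K_{\rm sk}+B:\ B\succeq0,\ B\Omega=0\}. \tag{2}$$

Thus $L\le q_H^\star\le U$ on $\mathcal V$, and further actions can only shrink the interval.

Let $\mu_H$ minimize $q_H$ on the simplex. If $H=G^\top G$, then $q_H(\lambda-\mu_H)=\|G\lambda-G\mu_H\|^2$, whichever minimizer and factor are chosen. Define

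$$\mathcal E(\lambda)=\sup_{H\in\mathcal V}q_H(\lambda-\mu_H),\qquad R=\inf_{\lambda\in\Delta_M}\mathcal E(\lambda).$$

We call $R$ the *minimax direction error*. No valid certificate for a simplex weighting can report less. Theorem 4 of Anonymous (2026) gives $R\le\mathcal E(\lambda_{\rm sk})\le\Gamma$.

For a rational sketch, $b$ is the total binary length of the $2Mk$ entries of $\Omega$ and $Y$. The width is computable in polynomial time by convex quadratic programming (Kozlov et al., 1980).

## 3 RELATED WORK

**Certificates from Gram sketches.** The closest work is Anonymous (2026), which builds on the shorted operator of Anderson & Trapp (1975). It proves that the width is necessary for objective regret. It gives no lower bound for direction error, and it leaves open the two questions of Section 6.

**Matrix-vector lower bounds.** Worst-case query counts are known up to logarithms for linear regression (Braverman et al., 2020) and for normalized ball–simplex games (Kornowski & Shamir, 2024; Karmarkar et al., 2026; Wu & Fang, 2026). These results measure an objective or a duality gap over a class of matrices. We study what one realized sketch implies about the minimizer.

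**Stackelberg pricing.** Pricing against an optimizing buyer was studied by Labbé et al. (1998). A single price recovers a logarithmic fraction of the surplus (Balcan et al., 2008; Briest et al., 2012; Böhnlein et al., 2017), and equal-revenue demand shows that this loss is necessary. Polynomial hardness factors are known for item pricing (Chalermsook et al., 2013). We need a factor nearly linear in the length of a densely written sketch, and we give a direct reduction for it.

**What we borrow.** The proof of Theorem 2(b) is the single-price argument. Lemma 1 is a hyperbolic version of the folding of Ben-Tal & Nemirovski (2001), formalized as reflection relations by Kaibel & Pashkovich (2011), combined with the usual tower of square roots. Lemma 3 uses the Wishart conditioning of Braverman et al. (2020), and Proposition 2 uses the identity test of Freivalds (1979). Our contribution is the identification of direction error with pricing, and the separations and approximation threshold built on it.

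## 4 WHAT A SKETCH DETERMINES ABOUT THE DIRECTION

### 4.1 The compatible directions, and the prices behind them

Call $z\in\mathcal S^\perp$ a *price*. A buyer facing $z$ chooses a weighting from

$$\mathcal D(z)=\operatorname*{arg\,min}_{\mu\in\Delta_M}\big(q_{\rm sk}(\mu)+z^\top\mu\big)$$

and pays the *revenue* $z^\top\mu$. Weightings in $\mathcal S$ are always free. The buyer's total cost is therefore at most $U$, and it equals $L$ at price zero.

**Theorem 1 (Direction error as a pricing problem).** *Let $\lambda\in\Delta_M$. If $\lambda\notin\mathcal S$, then $\mathcal E(\lambda)=\infty$. If $\lambda\in\mathcal S$, then*

$$\mathcal E(\lambda)=\sup\Big\{q_{\rm sk}(\lambda-\mu)+\tfrac12z^\top\mu\ :\ z\in\mathcal S^\perp,\ \mu\in\mathcal D(z),\ \text{and } z=0\text{ or }z^\top\mu>0\Big\}. \tag{3}$$

*In particular, no price earns revenue above $2R$.*

The proof is in Appendix A.1. The two losses ask different things of an adversary. Objective regret counts the buyer's entire surplus. The unobserved part of the direction error counts only what one price vector can extract.

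### 4.2 How much of the width is unavoidable

A price is *closing* if $\mathcal D(z)$ meets $\mathcal S$. One exists, namely a Lagrange multiplier for the constraint $\mu\in\mathcal S$ in the program for $U$. Write $\ln_+x=\max\{0,\ln x\}$.

**Theorem 2 (Lower bounds on the direction error).** *Suppose $\Gamma>0$.*

*(a) $R\ge(\sqrt U-\sqrt L)^2$.*

*(b) If $\zeta$ is the largest entry of a closing price, then*

$$\Gamma\le 2R\Big(1+\ln_+\frac{\zeta}{2R}\Big). \tag{4}$$

*For a column sketch one may take $\zeta=g_{\rm FW}$.*

*(c) For a rational sketch, $\Gamma\le CbR$ with an absolute constant $C$.*

*(d) For a sketch of $k$ columns, $\Gamma\le2^{k+2}R$.*

The proof is in Appendix A.2. Part (b) relates three certificates. On a column sketch, the best direction certificate beats the width by at most a constant multiple of $1+\ln(g_{\rm FW}/\Gamma)$. For instance, a valid certificate 33 times smaller than the width requires $g_{\rm FW}>3\times10^5\,\Gamma$. Both sides of that test are available without another action.

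## 5 A DIRECTION FIXED BEFORE ITS OBJECTIVE

### 5.1 The example

**Theorem 3 (Few columns can fix the direction).** *Let $\rho,\delta\in(0,1)$. There is $k=O\big(\log^2\frac1{\delta\rho(1-\rho)}\big)$ such that, for every $M\ge k+2$, some sketch of $k$ columns has the following properties.*

*(a) $\big|\sqrt{L/U}-\rho\big|\le\delta\rho(1-\rho)$.*

*(b) $\mathcal E(\lambda_{\rm sk})\le(1+\delta)(\sqrt U-\sqrt L)^2$. At every compatible Gram, $G\lambda_{\rm sk}$ is within angle $\delta$ of $G\lambda^\star$.*

*(c) There is a distribution on the compatible Grams under which every policy, after fewer than $M-k$ further actions, has endpoints $L'=L$ and $U'\ge U-\delta\Gamma$ with probability at least $1-\delta$.*

The proof is in Appendices A.3 to A.5. We give the buyer a utility close to $w^{1/N}$ for $w$ units of the unobserved tasks. Its surplus is spread over many scales of $w$, so every price collects only an $O(1/N)$ share. A folding construction encodes that utility with $O(\log^2N)$ tasks.

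Part (b) shows that Theorem 2(a) is sharp. Near $U/L=1.05$, the width can exceed the minimax direction error by a factor of about 82, and no more. The angle has no such lower bound: it can be arbitrarily small while $U/L$ is arbitrarily large.

Part (c) turns this into a count of actions. A 5% stop promises squared direction error at most $0.05\,q_K^\star$. Take $U/L$ near $1.45$ and a small fixed $\delta$. Since $(\sqrt{1.45}-1)^2<0.042$, a constant number of columns already guarantees that promise. Yet with probability $1-\delta$ the ratio of the endpoints stays above $1.4$ until the $M$th action.

**Corollary 1 (The largest ratio).** *For every large power of two $N$ there is a rational column sketch with $k=O(\log^2N)$, $b\le N(\log N)^{O(1)}$ and $\Gamma/R\ge N/49$. Hence Theorem 2(c) is tight up to a power of $\log b$. For large $k$, the supremum of $\Gamma/R$ over sketches of at most $k$ columns lies between $2^{c\sqrt k}$ and $2^{k+2}$, where $c>0$ is absolute.*

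### 5.2 The gain is hard to recognize

A stopping rule would have to compute $R$, or a good upper bound on it.

**Theorem 4 (Hardness of direction certificates).** *Fix $\gamma\in(0,1)$. For rational column sketches with $\Gamma>0$, it is NP-hard to distinguish*

$$R\ge\Gamma/3\qquad\text{from}\qquad R\le\Gamma/b^{1-\gamma}.$$

*Unless P = NP, no polynomial-time algorithm always outputs a number $\widehat R$ with $R\le\widehat R\le b^{1-\gamma}R$.*

The proof is in Appendix A.6. The width itself satisfies $R\le\Gamma\le CbR$, so the best exponent of $b$ achievable in polynomial time is one unless P = NP. Reaching that exponent relies on the logarithmic size of the example, which produces a gap of order $N$ from about $N$ bits.

## 6 CAN THE OBJECTIVE BE CERTIFIED SOONER?

### 6.1 Does a bounded residual help?

Anonymous (2026, Appendix A.3.1) leaves open what an optimal decision could gain from a bound on the residual. Call $\mathcal W\subseteq\mathcal V$ *downward closed* if $H\in\mathcal W$, $H'\in\mathcal V$ and $H'\preceq H$ imply $H'\in\mathcal W$. Upper bounds on the trace, spectral norm, diagonal or rank of the residual all define such families.

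**Proposition 1 (One action replaces the bound).** *Let $\mathcal W$ be downward closed and contain the true Gram $K$. Suppose $\lambda\in\Delta_M$ satisfies $q_H(\lambda)\le(1+\epsilon)q_H^\star+\eta$ for every $H\in\mathcal W$. After the single action $K\lambda$, the endpoints satisfy $U'\le(1+\epsilon)L'+\eta$. The same holds for $\mathcal W=\{H\in\mathcal V:\operatorname{tr}H=\operatorname{tr}K\}$ if $\dim\mathcal S\le M-3$.*

Such information may still guide the queries. As an ingredient of the stopping test it is worth at most one action.

### 6.2 Does almost-sure correctness help?

The necessity theorem of Anonymous (2026, Theorem 3) requires correctness at all Grams compatible with the realized queries. Its Appendix A.5.2 leaves aside guarantees that hold only with a given probability. The interval is not necessary for those, even when the probability is one.

**Proposition 2 (Three actions without a certificate).** *Let $M\ge5$ be odd and $\epsilon,\delta\in(0,1)$. There is a randomized algorithm that, for every $K\succeq0$, almost surely returns $\lambda\in\Delta_M$ with $q_K(\lambda)\le(1+\epsilon)q_K^\star$. There is also a distribution on Grams with $q_K^\star>0$ on which this algorithm stops after three actions, while every policy using at most $(M-3)/4$ actions has $L=0$ with probability at least $1-\delta$.*

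Both proofs are in Appendix A.7.

## 7 CONCLUSION AND LIMITATIONS

A sketch can determine the MGDA direction long before its interval closes. The slack is at most logarithmic in the ratio of a closing price to the width, and unless P = NP no efficient certificate improves the worst-case factor by a power of $b$.

The examples are very ill conditioned, as (4) requires, and they assume exact arithmetic. The savings in actions hold on constructed instances, and we do not claim that they occur in training. A direction close to the MGDA direction need not descend on every task. The gap between $2^{c\sqrt k}$ and $2^{k+2}$ remains open. So does the value of knowing the diagonal exactly, which Proposition 1 does not cover.

## A PROOFS AND SUPPORTING CONSTRUCTIONS

### A.1 Proof of Theorem 1

Let $\Pi$ project onto $\mathcal S^\perp$. If $\lambda\notin\mathcal S$, take $H=K_{\rm sk}+t\Pi$ with $t\to\infty$. Then $q_H(\lambda)\to\infty$ while $q_H^\star\le U$, so the error diverges.

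Now let $\lambda\in\mathcal S$, let $H=K_{\rm sk}+B\in\mathcal V$, and let $\mu$ minimize $q_H$. Since $B\lambda=0$,

$$q_H(\lambda-\mu)=q_{\rm sk}(\lambda-\mu)+\mu^\top B\mu. \tag{5}$$

Put $z=2B\mu\in\mathcal S^\perp$. The convex functions $q_H$ and $x\mapsto q_{\rm sk}(x)+z^\top x$ have the same gradient at $\mu$, so $\mu\in\mathcal D(z)$. Also $\frac12z^\top\mu=\mu^\top B\mu$, which is positive unless $B\mu=0$. This proves "$\le$" in (3).

Conversely, take a pair $(z,\mu)$ in (3). Set $B=0$ if $z=0$, and $B=zz^\top/(2z^\top\mu)$ otherwise. Then $K_{\rm sk}+B\in\mathcal V$ and $2B\mu=z$. The same comparison of gradients shows that $\mu$ is optimal for this Gram, and (5) proves "$\ge$". Every $\mathcal E(\lambda)$ is therefore at least half of every revenue. □

### A.2 Proof of Theorem 2

**(a)** Only $\lambda\in\Delta_M\cap\mathcal S$ matter. At $H=K_{\rm sk}$, such a weighting has $\|G\lambda\|\ge\sqrt U$, while $\|G\mu_H\|=\sqrt L$. The triangle inequality gives the claim. In particular $R>0$.

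**(b)** Let $z$ be closing and put $\psi(\theta)=\min_{\Delta_M}\big(q_{\rm sk}(\mu)+\theta z^\top\mu\big)$. This function is concave and Lipschitz, with $\psi(0)=L$ and $\psi(1)=U$. Wherever it is differentiable, $\psi'(\theta)=z^\top\mu_\theta$ for $\mu_\theta\in\mathcal D(\theta z)$. We have $z^\top\mu_\theta\le\zeta$, and $\theta z^\top\mu_\theta\le2R$ by Theorem 1. Hence

$$\Gamma\le\int_0^1\min\{\zeta,2R/\theta\}\,d\theta\le2R\big(1+\ln_+(\zeta/2R)\big).$$

For a column sketch, take $z=2(U\mathbf 1-K\lambda_{\rm sk})_+$. It vanishes on the observed tasks because $\lambda_{\rm sk}$ is optimal on their face, so $z\in\mathcal S^\perp$. Every entry of $2K\lambda_{\rm sk}+z$ is at least $2U$, and its $\lambda_{\rm sk}$-weighted average is $2U$. Thus $\lambda_{\rm sk}\in\mathcal D(z)$, and $\max_jz_j=g_{\rm FW}$.

**(c)** Apply $2\ln x\le1+x/2$ to $x=\Gamma/R\ge1$ in (4). This gives $\Gamma/R\le6+4\ln_+(\zeta/\Gamma)$. It remains to show $\zeta/\Gamma\le2^{O(b)}$ for some closing price. Consider the linear systems

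$$\text{(I)}\quad \mu\in\Delta_M,\quad x=\Omega c,\quad Y^\top(x-\mu)=0,\quad Yc\ge\ell\mathbf 1,$$

$$\text{(II)}\quad \mu\in\Delta_M,\quad \mu=\Omega c,\quad \Omega^\top z=0,\quad 2Yc+z\ge2u\mathbf 1 .$$

The equations of (I) are solvable for every $\mu$ and imply $Yc=K_{\rm sk}\mu$, because $\ker(\Omega^\top Y)\subseteq\ker Y$. In each system, require for each $j$ either that $\mu_j=0$ or that the $j$th entry of the last inequality be tight, following one fixed optimal solution. The resulting feasible linear systems are optimality conditions. Every solution of (I) has $\ell=L$. Every solution of (II) has $u=U$ and a closing price $z$.

The nonzero coefficients of each system have total length $O(b)$. After denominators are cleared row by row, Hadamard's inequality bounds every subdeterminant of the augmented matrix by $2^{O(b)}$. A feasible linear system has a solution whose nonzero coordinates are ratios of such subdeterminants. So $L$ and $U$ have denominators at most $2^{O(b)}$, giving $\Gamma\ge2^{-O(b)}$, and some closing price has $\zeta\le2^{O(b)}$.

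**(d)** Let $s$ be the unobserved part of a minimizer for $L$. For $t\in[0,1]$, let $\phi(t)$ be the minimum of $q_{\rm sk}$ over weightings with unobserved part $ts$. Then $\phi$ is convex and nonincreasing, with $\phi(0)=U$ and $\phi(1)=L$.

The optimality conditions at $t$ provide a weighting $\mu$ and a multiplier $z$, supported on the unobserved tasks, with $\mu\in\mathcal D(z)$. Put $\pi=z^\top s$. Then $-\pi\in\partial\phi(t)$, and $t\pi\le2R$ by Theorem 1.

Fixing the complementarity pattern on the $k$ observed tasks makes these conditions linear. The resulting pairs $(t,\pi)$ form a convex subset of a monotone graph, so they lie on a line. Thus $[0,1]$ is covered by at most $2^k$ intervals on which $\pi$ is affine. Over such an interval $[t_1,t_2]$ of positive length, with midpoint $\bar t$, the function $\phi$ falls by $(t_2-t_1)\pi(\bar t)\le2\bar t\,\pi(\bar t)\le4R$. Summing proves the claim. □

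### A.3 A small linear program for a high root

**Lemma 1.** *Let $N=2^m\ge4$. There is an explicit system of $O(m^2)$ linear inequalities in $O(m^2)$ nonnegative variables, including $u_0$ and $u_m$. Its right-hand sides are $0$ or $1$, its coefficients have $O(mN)$ bits, and its solution set is bounded. Moreover:*

*(i) Every solution has $u_0\le1$, $u_m\le u_0^{1/N}$ and $u_m\le\kappa u_0$, for an explicit integer $\kappa$ of $O(m^2N)$ bits.*

*(ii) For each $w\in[0,1]$, some solution has $u_0=w$ and $u_m\ge w^{1/N}-2/N$.*

*Proof.* Let $P$ be the least power of two with $P\ge mN$. Let $\beta_0,\dots,\beta_n$ be

$$2^{P},\ 2^{P/2},\ \dots,\ 4,\ 2,\ 1+\tfrac12,\ 1+\tfrac14,\ \dots,\ 1+\tfrac1N .$$

Then $n=O(m)$, $\beta_0\ge N^N$, $\beta_{i+1}^2\ge\beta_i$ and $\prod_{i\ge1}\beta_i\le2\beta_0$. A *stage* from $u$ to $u'$ has nonnegative variables $p_0,r_0,\dots,p_n,r_n$ and the constraints

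$$p_0\le1,\qquad r_0\le u,\qquad u'\le\min\{p_n,r_n\},$$

$$\beta_{i+1}p_{i+1}+\frac{r_{i+1}}{\beta_{i+1}}\le p_i+r_i,\qquad \frac{r_{i+1}}{\beta_{i+1}}\le\min\{p_i,r_i\}\qquad(0\le i<n).$$

Each minimum stands for two inequalities. The full system consists of $u_0\le1$ and a stage from $u_j$ to $u_{j+1}$ for each $j<m$. Every variable is bounded in terms of earlier ones.

For (i), put $y=r_{i+1}/\beta_{i+1}\le\min\{p_i,r_i\}$. Then $p_{i+1}r_{i+1}\le(p_i+r_i-y)y\le p_ir_i$. So each stage forces $u'\le\sqrt u$. It also forces $u'\le r_n\le2\beta_0u$. We may take $\kappa=(2\beta_0)^m$.

For (ii), first let $\beta_0^{-2}\le u\le1$. Start from $(p_0,r_0)=(1,u)$ and set

$$p_{i+1}=\max\{p_i,r_i\}/\beta_{i+1},\qquad r_{i+1}=\beta_{i+1}\min\{p_i,r_i\}.$$

This is feasible and preserves the product. If $p_i/r_i\in[\beta_i^{-2},\beta_i^2]$, the next ratio lies in $[\beta_{i+1}^{-2},\beta_i^2/\beta_{i+1}^2]\subseteq[\beta_{i+1}^{-2},\beta_{i+1}^2]$. Hence $u'=\sqrt u/\beta_n$ is feasible.

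For $w\ge N^{-N}$, make this choice at every stage, starting from $u_0=w$. By induction $1\ge u_j\ge w^{2^{-j}}\beta_n^{-2}\ge\beta_0^{-2}$, so each choice is allowed. It follows that $u_m\ge w^{1/N}(1+1/N)^{-2}\ge w^{1/N}-2/N$. For $w<N^{-N}$ we have $w^{1/N}<1/N$, and all variables except $u_0$ can be zero. □

For $w\ge0$, let $v(w)$ be the largest $u_m$ subject to this system and $u_0\le w$. Then $v(w)$ lies between $\min\{w,1\}^{1/N}-2/N$ and $\min\{w,1\}^{1/N}$. Since $1-4^{-1/N}\le2/N$,

$$v(0)=0,\qquad v\le1,\qquad v(1)\ge1-\tfrac2N,\qquad v(w)\le v(w/4)+\tfrac4N. \tag{6}$$

### A.4 From a linear program to a column sketch

Consider a buyer who values a bundle $s\in\mathbb R^h_{\ge0}$ of $h$ goods at

$$V(s)=\max\{c^\top x:\ x\ge0,\ Fx\le f+Qs\}.$$

Call this program *admissible* if the following hold.

- We have $c,f\ge0$, and each column of $Q$ is a coordinate vector.
- The feasible sets are bounded uniformly in $s$.
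- We have $V(0)=0$, $V\le1$ and $V(\mathbf 1)\ge1-2/N$.

Call it *flat* if also $V(s)\le V(s/4)+4/N$ for all $s\ge0$.

**The sketch.** Fix an admissible program and $\epsilon\in(0,1)$. Choose $T\ge4h$ with $\|x\|_1+\|f-Fx\|_1\le T/2$ for every $x$ that is feasible for some bundle. Choose $\Lambda>0$ at least $N$ times the Euclidean norm of every vertex of $\{y\ge0:F^\top y\ge c\}$.

Create one task for each variable, one slack task for each row, one idle task, and one task for each good. Write a weighting as $\mu=(x,\sigma,\iota,s)/T$ in that order. Let $A$ be the matrix that acts on the simplex by

$$A\mu=\big(1-\epsilon c^\top x,\ \ \Lambda(Fx+\sigma-Qs-f)\big). \tag{7}$$

The sketch consists of the columns of $A^\top A$ for all tasks except the goods.

The idle and slack columns of $A$ span its entire codomain. Hence $K_{\rm sk}=A^\top A$. By (2), the compatible Grams are exactly those with

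$$q_H(\mu)=\|A\mu\|^2+s^\top Bs,\qquad B\succeq0\text{ of order }h. \tag{8}$$

We use the factor $G\mu=(A\mu,B^{1/2}s)$. Two facts connect the sketch to the program.

**(F1)** *If $s\ge0$ and $\|s\|_1\le T/4$, some weighting with bundle $s$ has $A\mu=(1-\epsilon V(s),0)$.* Take an optimal $x$ and $\sigma=f+Qs-Fx$. Then $\|x\|_1+\|\sigma\|_1+\|s\|_1\le T/2+2\|s\|_1\le T$, and the idle task takes the remaining mass.

**(F2)** *If $\mu\in\Delta_M$ and $\|A\mu\|\le1$, then $0\le c^\top x\le V(s)+1/N$.* The vector $r=Fx+\sigma-Qs-f$ has norm at most $1/\Lambda$. For a dual vertex $y$ that is optimal at $s$,

$$c^\top x\le y^\top Fx\le y^\top(f+Qs+r)\le V(s)+1/N .$$

**Lemma 2.** *This sketch satisfies*

$$1-\tfrac\epsilon N\le\sqrt U\le1,\qquad 1-\epsilon-\tfrac\epsilon N\le\sqrt L\le1-\epsilon+\tfrac{2\epsilon}N. \tag{9}$$

*If the program is flat, then $\sqrt{\mathcal E(\lambda_{\rm sk})}\le\epsilon+6\sqrt{\epsilon/N}$. If in addition $\epsilon+1/N<1$, the angle between $G\lambda_{\rm sk}$ and $G\mu_H$ is at most $7N^{-1/2}/(1-\epsilon-1/N)$ at every compatible Gram.*

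*Proof.* The upper bounds in (9) are (F1) at $s=0$ and $s=\mathbf 1$. The lower bounds follow by applying (F2) to the two minimizers and keeping only the first coordinate of (7).

Assume flatness. Fix $B$, and let $\mu=(x,\sigma,\iota,s)/T$ minimize (8). Then $\|A\mu\|^2\le U\le1$ and $\|s\|_1\le T$. Compare $\mu$ with the weighting that (F1) gives for $s/4$:

$$(1-\epsilon c^\top x)^2+\Lambda^2\|r\|^2+s^\top Bs\le\big(1-\epsilon V(s/4)\big)^2+\tfrac1{16}s^\top Bs .$$

By (F2) and flatness, $c^\top x\le V(s/4)+5/N$. Apply $a^2-a'^2\le2a(a-a')$ with $a=1-\epsilon V(s/4)\in[0,1]$ and $a'=1-\epsilon c^\top x$. This gives

$$\Lambda^2\|r\|^2+s^\top Bs\le\tfrac{16}{15}\cdot\tfrac{10\epsilon}N\le\tfrac{11\epsilon}N .$$

So $G\mu$ has first coordinate in $[1-\epsilon-\epsilon/N,\,1]$, and its other coordinates together have norm at most $\sqrt{11\epsilon/N}$.

The vector $G\lambda_{\rm sk}$ has norm at most one, and its first coordinate is at least $1-\epsilon/N$ by (F2). It is therefore within $\sqrt{2\epsilon/N}$ of $(1,0,0)$. The triangle inequality gives the error bound, because $1+\sqrt{11}+\sqrt2<6$. Finally, each of the two vectors makes an angle with the first axis whose tangent is at most $\sqrt{11/N}/(1-\epsilon-1/N)$. □

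**Encoding length.** Suppose the program has at most $d$ variables, rows and goods, and its coefficients and $\epsilon$ have at most $\tau\ge\log N$ bits. By Cramer's rule, explicit powers of two with $\tau d^{O(1)}$ bits serve as $T$ and $\Lambda$ for the programs used below. The sketch then has $b\le\tau d^{O(1)}$ and is computable in time polynomial in $\tau$ and $d$.

**The choice $\epsilon=1/N$.** For $N\ge8$, Lemma 2 gives

$$\epsilon\le\Gamma\le2\epsilon+2\epsilon^2,\qquad\text{and}\qquad R\le49\epsilon^2\le49\,\Gamma/N\ \text{ if the program is flat}. \tag{10}$$

### A.5 Proofs of Theorem 3 and Corollary 1

We first show that a null vector can be hidden until the last action.

**Lemma 3.** *Let $h\ge2$, $\Xi>0$ and $\delta\in(0,1)$. There is a random $h\times h$ matrix $B\succeq0$ with a null vector $u$ that is uniform on the positive part of the unit sphere, and with the following property. For every policy making at most $h-1$ products with $B$, with probability at least $1-\delta$, all $x$ in the span of its queries satisfy $x^\top Bx\ge\Xi\|x\|^2$.*

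*Proof.* Let $Z$ be an $(h-1)\times h$ standard Gaussian matrix, and run any policy on $Z^\top Z$. Fix its random seed. We may assume that it makes exactly $h-1$ orthonormal queries $v_t$.

At step $t$, reveal $w_t=Zv_t$ and then $Z^\top w_t$. These are adaptively chosen linear measurements of $Z$, and they determine the response. Given the first $t-1$ steps, the block of $Z$ from $\{v_1,\dots,v_{t-1}\}^\perp$ to $\{w_1,\dots,w_{t-1}\}^\perp$ is orthogonal to all measurements, so it is still standard Gaussian. The squared distance of $w_t$ from the span of the earlier $w_j$ is therefore conditionally $\chi^2_{h-t}$.

The determinant of the compression of $Z^\top Z$ to the query span is the product of these squared distances. It is almost surely positive, and its law does not depend on the policy. The least eigenvalue of the compression is at least this determinant divided by $\|Z\|^{2(h-2)}$. Hence there is $\eta>0$, depending only on $h$ and $\delta$, such that the least eigenvalue is below $\eta$ with probability at most $2^{1-h}\delta$.

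The kernel of $Z$ is a uniformly random line, so it meets the open positive orthant with probability $2^{1-h}$. Condition on that event and put $B=(\Xi/\eta)Z^\top Z$. The scale is a known constant, so a policy for $B$ is also a policy for $Z^\top Z$. □

*Proof of Theorem 3.* Put $\epsilon=1-\rho$. Let $N$ be the least power of two above $C(\delta\rho(1-\rho))^{-2}$, for a large absolute constant $C$. Maximize $u_m$ over the system of Lemma 1 with the added row $u_0\le s_1+\dots+s_h$. Then $V(s)=v(\|s\|_1)$, so the program is admissible and flat by (6). Its sketch has $k=O(\log^2N)$ columns for every $h$. Take $h=M-k$.

Equation (9) gives $\sqrt{L/U}=\rho+O(\epsilon/N)$, which proves (a). It also gives $\sqrt U-\sqrt L\ge\epsilon(1-3/N)$. Together with the error and angle bounds of Lemma 2, this proves (b).

For (c), draw $B$ in (8) from Lemma 3. All goods have the same column in $A$. Take a minimizer for $L$ and redistribute its mass on the goods in proportion to $u$. This preserves $A\mu$ and makes $s^\top Bs=0$. So the true optimum is $L$, and $L'=L$ always.

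Each further action can be simulated by one product with $B$, applied to the part of the query on the goods. After at most $h-1$ of them, Lemma 3 gives, with probability at least $1-\delta$,

$$U'\ge\min_{\mu\in\Delta_M}\big(\|A\mu\|^2+\Xi\|s\|^2\big).$$

By compactness the right side tends to $U$ as $\Xi\to\infty$. Choose $\Xi$ so that it is at least $U-\delta\Gamma$. This choice does not depend on the policy. □

*Proof of Corollary 1.* Use the same program with $h=1$ and $\epsilon=1/N$. Equation (10) and the bound on encoding length give the first claim. The others follow from it and Theorem 2(c) and (d). □

### A.6 Proof of Theorem 4

We reduce from PARTITION, which is NP-complete (Karp, 1972). The input is a list of positive integers $\alpha_1,\dots,\alpha_n$ of total length $\ell$. The question is whether $\sum_i\chi_i\alpha_i=0$ for some signs $\chi_i$. We may assume that $\ell$ is large. The power of two $N$ is fixed at the end, and $\epsilon=1/N$.

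There are $2n$ goods $s_i^\pm$. The program maximizes $u_m$ over the system of Lemma 1, with further nonnegative variables $w,y_i^\pm,t_i$ and the constraints

$$u_0\le w\le1,\qquad y_i^++y_i^-=w,\qquad \sum_i\alpha_i(y_i^+-y_i^-)=0,\qquad t_i\le y_i^\pm\le s_i^\pm,$$

$$u_m\le w+2\kappa\sum_i\alpha_it_i. \tag{11}$$

Each equation is written as two inequalities. The program is admissible. Indeed $s=0$ forces $w=0$, and at $s=\mathbf 1$ the choice $w=1$, $y_i^\pm=\frac12$ attains $v(1)$. We output its sketch.

**No partition exists.** Take $w$ and $y$ satisfying the first line of constraints. Set $t_i=\min\{y_i^+,y_i^-\}$, and choose signs with $y_i^+-y_i^-=\chi_i(w-2t_i)$. Then

$$w\le w\Big|\sum_i\chi_i\alpha_i\Big|=2\Big|\sum_i\chi_i\alpha_it_i\Big|\le2\sum_i\alpha_it_i .$$

Since $u_m\le\kappa u_0\le\kappa w$, constraint (11) holds automatically for these $t_i$.

Let $\widehat w(s)$ be the largest $w$ allowed by the constraints on $y$ alone. By scaling, the allowed values of $w$ fill $[0,\widehat w(s)]$, and $\widehat w(s/4)=\widehat w(s)/4$. Hence $V(s)=v(\widehat w(s))$, and the program is flat by (6). Equation (10) gives $R\le49\,\Gamma/N$.

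**A partition $\chi$ exists.** Call the goods $s_i^{\chi_i}$ *selected*, and write $\theta=s_1^{\chi_1}$. In (8), let $B$ be diagonal, with entry $\epsilon$ on that one good, $0$ on the other selected goods, and a large $\Xi$ on the unselected goods.

The bundle with one unit of each selected good permits $w=1$, so its value is at least $1-2\epsilon$. By (F1),

$$q_H^\star\le(1-\epsilon+2\epsilon^2)^2+\epsilon\le1-\epsilon+5\epsilon^2\le1 .$$

At an optimum, each unselected good is therefore at most $\Xi^{-1/2}$. For that bundle the constraints force $t_i\le\Xi^{-1/2}$ and $w\le\theta+\Xi^{-1/2}$. If $\Xi$ is large enough, (11) gives $V(s)\le\theta+\epsilon$, and (F2) gives $c^\top x\le\theta+2\epsilon$. Consequently

$$q_H^\star\ge1-2\epsilon c^\top x+\epsilon\theta^2\ge1-\epsilon+\epsilon(1-\theta)^2-4\epsilon^2 .$$

The two bounds yield $(1-\theta)^2\le9\epsilon$. By (5), every weighting in $\mathcal S$ has squared error at least $\epsilon\theta^2$ at this Gram. With (10), for large $N$,

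$$R\ge\epsilon(1-3\sqrt\epsilon)^2\ge\Gamma/3 .$$

**The size of the gap.** The program has $O(\ell+m^2)$ variables, rows and goods, and its coefficients have $O(\ell+m^2N)$ bits. Hence $b\le N(\ell\log N)^{C_0}$ for an absolute constant $C_0$. Let $N$ be the least power of two above $\ell^{2C_0/\gamma}$. The reduction runs in polynomial time, and $49\,b^{1-\gamma}\le N$ for large $\ell$. This proves the first claim.

For the second, build the instances with $\gamma/2$ in place of $\gamma$. An estimate with $R\le\widehat R\le b^{1-\gamma}R$ is at least $\Gamma/3$ when a partition exists. Otherwise it is at most $\Gamma b^{-\gamma/2}<\Gamma/3$. It therefore decides PARTITION. □

### A.7 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Let $K'$ be the shorted completion after the action $K\lambda$. By (2), $K'\in\mathcal V$ and $K'\preceq K$. So $K'\in\mathcal W$, and

$$U'\le q_{K'}(\lambda)\le(1+\epsilon)q_{K'}^\star+\eta=(1+\epsilon)L'+\eta .$$

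For the exact trace, let $\mu$ minimize $q_{K'}$. Choose a unit vector $x$ orthogonal to $\mathcal S$, $\lambda$ and $\mu$. The Gram $K'+(\operatorname{tr}K-\operatorname{tr}K')xx^\top$ belongs to $\mathcal W$. It has the same value at $\lambda$ and the same optimum as $K'$, so the displayed inequality still holds. □

*Proof of Proposition 2.* Write $M=2h+1$ and $a=\epsilon/h$. For a symmetric $h\times h$ matrix $D$, put

$$K_D=\begin{pmatrix}a&a\mathbf 1^\top&0\\ a\mathbf 1&D&0\\0&0&D+I\end{pmatrix}.$$

If $K_D\succeq0$, taking a Schur complement gives $D\succeq a\mathbf 1\mathbf 1^\top$. A weighting with mass $t$ on the last block then has objective at least $a(1-t)^2+t^2/h\ge a/(1+\epsilon)$. The first vertex $e_1$ has objective $a$, so it meets the target.

The algorithm draws a standard Gaussian $\xi\in\mathbb R^h$ and queries $e_1$, $(0,\xi,0)$ and $(0,0,\xi)$. In block notation, it checks

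$$Ke_1=(a,a\mathbf 1,0),\qquad K_{32}\xi=0,\qquad (K_{33}-K_{22}-I)\xi=0 .$$

If all three hold, it returns $e_1$. Otherwise it buys every column and solves (1). Every $K_D$ passes the test, and any other fixed Gram passes with probability zero. The algorithm is therefore almost surely correct on every Gram.

For the distribution, take $D=a\mathbf 1\mathbf 1^\top+B$, with $B$ from Lemma 3 at failure probability $\delta/2$. Choose $\Xi$ so that $\Xi\min_ju_j>2$ with probability at least $1-\delta/2$. One action is simulated by two products with $B$. So $(M-3)/4$ actions amount to at most $h-1$ products.

Suppose $L>0$, and let $\mu$ attain it. Then $K_{\rm sk}\mu\ge L\mathbf 1$, and $K_{\rm sk}\mu=K\omega$ for some $\omega\in\mathcal S$. Let $x$ be the last block of $\omega$. The vector $y=(D+I)x$ is entrywise positive, so $x\ne0$. Since $Bu=0$,

$$\|y\|\min_ju_j\le u^\top y=u^\top(a\mathbf 1\mathbf 1^\top+I)x\le2\|x\| .$$

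On the event of Lemma 3 we also have $\|x\|\,\|y\|\ge x^\top y\ge\Xi\|x\|^2$. Together these force $\Xi\min_ju_j\le2$. Hence $L>0$ has probability at most $\delta$. □
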